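# LOWER BOUNDS FOR MANN TYPE ITERATIVE METHODS USING POWERS OF A NONEXPANSIVE MAPPING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo and Takahashi proved weak convergence of a Mann type method that uses both a nonexpansive mapping $S$ and its square. We determine how much can be gained from powers of $S$. Start within distance one of a fixed point and take $n$ steps, each replacing $x$ by a prescribed convex combination of $x,Sx,\dots,S^rx$. We prove that the best worst-case value of $\|x_n-Sx_n\|$ lies, up to absolute constants, between $(nr)^{-1/2}(4^{-n}+r^{-1/2})$ and $(nr)^{-1/2}(2^{-n/16}+r^{-1/2})$. If all weights are at least a fixed multiple of $1/(r+1)$, the best order is only $(nr)^{-1/2}$, which Mann's method attains at the same cost. With $N$ evaluations of $S$ and no bound on the powers, the number of steps needed to guarantee a residual $O(1/N)$ has exact order $\log N$.

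*Mathematics Subject Classification.* 47H09, 47J26.

*Key words and phrases.* Nonexpansive mapping, Mann type iteration, Kirk's iteration, asymptotic regularity, lower bound.

## 1. Introduction

In this paper, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset H$ is nonempty, closed, and convex. We consider mappings $S:C\to C$ that are *nonexpansive*, that is, $1$-Lipschitz, and whose fixed point set $F(S)$ is nonempty. We call $\|x-Sx\|$ the *residual* at $x$.

Kondo and Takahashi [10] studied common fixed point problems coupled with split common fixed point problems. One of their methods uses the square of a mapping.

**Theorem 1.1** ([10, Theorem 4.3]). *Let $A$ be a nonzero bounded linear operator from $H$ into a real Hilbert space $H_2$. Suppose that $S:C\to C$, $U:H\to C$, and $T:H_2\to H_2$ are nonexpansive and that $\Omega=F(S)\cap F(U)\cap A^{-1}F(T)\neq\emptyset$. Let $a_n,b_n,c_n,d_n\ge a>0$ have sum one, and let $\lambda_n$ stay in a compact subset of $(0,\|A\|^{-2})$. Then every sequence in $C$ satisfying*
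$$x_{n+1}=a_nx_n+b_nSx_n+c_nS^2x_n+d_nU(I-\lambda_nA^*(I-T)A)x_n \tag{1.1}$$
*converges weakly to a point of $\Omega$.*

The term $S^2$ does not change the solution set. We ask whether this term and higher powers can make the method faster.

If $T=I$ and $U$ is the metric projection onto $C$, the last term of (1.1) is $d_nx_n$. Lower bounds for this case are therefore lower bounds for the full scheme. Let $\Delta_r$, where $r\ge1$, be the set of probability vectors on $\{0,\dots,r\}$. We study
$$x_k=\sum_{i=0}^{r}p_k(i)S^ix_{k-1},\qquad p_k\in\Delta_r,\quad k=1,\dots,n. \tag{1.2}$$
The weights are *prescribed*: they do not depend on $S$ or $x_0$. A step with weights in $\Delta_r$ costs $r$ evaluations of $S$. The iteration with constant weights goes back to Kirk [8]; see [9, 13] for related methods.

Let $R(p_1,\dots,p_n)$ be the supremum of $\|x_n-Sx_n\|$ over all $H,C,S,x_0$ such that $\|x_0-q\|\le1$ for some $q\in F(S)$. Put
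$$R(n,r)=\inf\{R(p_1,\dots,p_n):p_1,\dots,p_n\in\Delta_r\}.$$

For $r=1$, (1.2) is Mann's method, whose rate $n^{-1/2}$ is well understood, even in normed spaces [2, 3, 4]. For one step with equal weights, the computation underlying Baillon's ergodic theorem [1] gives the upper bound $O(r^{-1/2})$. Sipoş [16] obtained rates for convex combinations of several mappings when the relative weights have bounded variation. Halpern's method, which is not of the form (1.2), has residual $O(1/N)$ after $N$ evaluations [12]. The lower bounds of Contreras and Cominetti [5] and of Park and Ryu [14] for general methods also have order $1/N$. These results do not decide where (1.2) lies between $N^{-1/2}$ and $N^{-1}$.

We prove that, with an absolute constant $K$,
$$\frac{4^{-n}+r^{-1/2}}{4\sqrt{nr}}\ \le\ R(n,r)\ \le\ K\,\frac{2^{-n/16}+r^{-1/2}}{\sqrt{nr}}\qquad\text{for all }n,r\ge1. \tag{1.3}$$
Thus a bounded number of steps cannot improve the order $N^{-1/2}$, however high the powers are. Once $n\ge8\log_2r$, the best possible gain over Mann's method at equal cost is a factor of order $\sqrt r$. We do not determine the best base of the exponential in (1.3).

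A second example shows that this gain is lost if the weights are bounded below by a fixed multiple of $1/(r+1)$, which is the natural version of the hypothesis of Theorem 1.1 for degree $r$. Both obstructions are nonlinear: for linear $S$, equal weights already give $O(r^{-1}n^{-1/2})$. Our upper bounds concern (1.2) only, and not (1.1) with general $U$ and $T$.

## 2. Preliminaries

The letter $K$ denotes positive absolute constants, which may change from line to line, and $s_+=\max\{s,0\}$. Probability vectors are extended by zero to $\mathbb Z$.

As in the analysis of Mann's method in [2, 4], it is useful to regard the weights as distributions. Let $\xi_1,\xi_2,\dots$ be independent random variables with laws $p_1,p_2,\dots$, and put $X_k=\xi_1+\dots+\xi_k$, with $X_0=0$. If $p_k\in\Delta_r$, then $\operatorname{Var}\xi_k\le r^2/4$.

For a probability vector $p$, define
$$T_px=\sum_ip(i)S^ix,\qquad V_p(x)=\sum_ip(i)\|S^ix-T_px\|^2.$$
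For every $w\in H$,
$$\sum_ip(i)\|S^ix-w\|^2=\|T_px-w\|^2+V_p(x). \tag{2.1}$$
In particular,
$$\|T_px-q\|^2\le\|x-q\|^2-V_p(x)\qquad\text{for all }q\in F(S). \tag{2.2}$$
Part (c) of the next lemma is the classical estimate for Cesàro means.

**Lemma 2.1.** *Let $x\in C$, let $z=T_px$, and let $\ell$ be a positive integer.*

(a) *If there is an integer $M$ with $p(i)=p(M-i)$ for all $i$, then $V_p(z)\le V_p(x)$.*

(b) *If $p\ge\alpha>0$ on $2\ell$ consecutive integers, then $\|S^iz-z\|\le2\sqrt{V_p(x)/(\alpha\ell)}$ for $0\le i\le\ell$.*

(c) *If $p$ is uniform on $\{0,\dots,\ell\}$, then $\|z-Sz\|\le3\ell^{-1/2}\|z-x\|$.*

*Proof.* (a) By (2.1) and nonexpansiveness,
$$V_p(z)\le\sum_ip(i)\|S^iz-S^Mx\|^2\le\sum_ip(i)\|z-S^{M-i}x\|^2=V_p(x).$$

(b) We have $\|S^iz-z\|\le\|z-S^jx\|+\|S^{i+j}x-z\|$. Let $j$ run over the first $\ell$ of the given integers and apply Minkowski's inequality. This gives $\sqrt\ell\,\|S^iz-z\|\le2\sqrt{V_p(x)/\alpha}$.

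(c) By (2.1) and telescoping,
$$(\ell+1)\|Sz-z\|^2=\sum_{i=0}^{\ell}\left(\|Sz-S^ix\|^2-\|z-S^ix\|^2\right)\le\|Sz-x\|^2.$$
Hence $(\sqrt{\ell+1}-1)\|Sz-z\|\le\|z-x\|$. Finally, $\sqrt{\ell+1}-1\ge\sqrt\ell/3$. □

**Lemma 2.2.** *Suppose that every $p_k$ is uniform on $\{0,\dots,r\}$ and that $\|x_0-q\|\le1$ for some $q\in F(S)$. Then, for $m\ge0$, $0\le i\le r$, and $n\ge1$,*
$$\|S^ix_m-x_m\|\le\frac{10}{\sqrt{m+1}},\qquad\|x_n-Sx_n\|\le\frac{30}{\sqrt{nr}}.$$
*If $S$ is linear, then $\|x_n-Sx_n\|\le20/(r\sqrt n)$.*

*Proof.* The first estimate is clear for $m=0$. For $m\ge1$, (2.2) and Lemma 2.1(a) give $V_{p_1}(x_{m-1})\le1/m$. Apply Lemma 2.1(b) with $\ell=\lceil r/2\rceil$ and $\alpha=1/(r+1)$, so that $\alpha\ell\ge1/3$. Since $i\mapsto\|S^ix_m-x_m\|$ is subadditive, it is at most $4\sqrt{3/m}\le10/\sqrt{m+1}$ for $i\le r$.

The second estimate now follows from Lemma 2.1(c). For linear $S$, use the identity $x_n-Sx_n=(x_{n-1}-S^{r+1}x_{n-1})/(r+1)$. □

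The next lemma is the standard example of a rotation.

**Lemma 2.3.** *If $p_k\in\Delta_{r_k}$ for each $k$, then $R(p_1,\dots,p_n)\ge\frac12(r_1^2+\dots+r_n^2)^{-1/2}$.*

*Proof.* Let $S$ be the rotation of $\mathbb R^2$ through the angle $\omega=(\sum_kr_k^2)^{-1/2}$, and let $\|x_0\|=1$. If $X_n'$ is an independent copy of $X_n$, then
$$\|x_n\|^2=\mathbb E\cos\big(\omega(X_n-X_n')\big)\ge1-\omega^2\operatorname{Var}X_n\ge\tfrac34.$$
Therefore $\|x_n-Sx_n\|=2\sin(\omega/2)\|x_n\|\ge\omega/2$. □

## 3. Main theorems

Our first example is a shift followed by coordinatewise truncation. Averaging smooths out a jump in the coordinates, but a truncation placed at a median of the weights creates a new jump at least one quarter as high. Order-preserving nonexpansive mappings were used for counterexamples on Cesàro means by Krengel and Lin [11].

**Theorem 3.1.** *Let $p_k\in\Delta_{r_k}$ for $k=1,\dots,n$, and let $N=r_1+\dots+r_n$. There are a nonexpansive mapping $S$ on the Euclidean space $\mathbb R^{N+1}$ and a point $q\in F(S)$ with $\|q\|\le\sqrt{N+1}$ such that the iterates starting from $x_0=0$ satisfy $\|x_n-Sx_n\|\ge4^{-n}$. Consequently,*
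$$R(p_1,\dots,p_n)\ge\frac{4^{-n}}{\sqrt{N+1}}.$$

*Proof.* For a vector $\theta\in[0,1]^{N+1}$ with nonincreasing coordinates, define
$$(S_\theta x)(1)=\theta(1),\qquad(S_\theta x)(j)=\min\{x(j-1),\theta(j)\}\quad(2\le j\le N+1).$$
The following properties are immediate.

- $S_\theta$ is nonexpansive and fixes $\theta$.
- $S_\theta x$ is nondecreasing in both $x$ and $\theta$ for the coordinatewise order.
- $S_\theta$ preserves the convex set of nonincreasing vectors $x$ with $0\le x\le\theta$.
- The first $m$ coordinates of $S_\theta x$ depend only on the first $m$ coordinates of $x$ and $\theta$.

Choose integer medians $\mu_k\in[0,r_k]$, so that $\mathbb P(\xi_k\ge\mu_k)\ge\frac12$ and $\mathbb P(\xi_k\le\mu_k)\ge\frac12$. Put $m_0=0$ and $m_k=\mu_1+\dots+\mu_k\le N$.

We claim that for each $k\le n$ there is a vector $\theta$ as above, equal to a constant $\beta$ for $j>m_k$, such that the iterates of (1.2) for $S_\theta$ satisfy
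$$x_k(j)\ge\beta\quad(j\le m_k),\qquad x_k(j)\le\beta-4^{-k}\quad(j>m_k). \tag{3.1}$$
For $k=0$, take $\theta=(1,\dots,1)$.

Assume (3.1) for some $k<n$, and write $\xi=\xi_{k+1}$, $\mu=\mu_{k+1}$, and $m'=m_k+\mu$. Define a nonincreasing function on the integers $j\le N+1$ by
$$y(j)=\beta\quad(j\le m_k),\qquad y(j)=x_k(j)\quad(j>m_k).$$
All coordinates of $\theta$ are at least $\beta$. Hence induction on $i$ gives
$$\min\{(S_\theta^ix_k)(j),\beta\}=y(j-i)\qquad(i\ge0,\ 1\le j\le N+1). \tag{3.2}$$
Put
$$Y=y(m'-\xi),\qquad Y'=y(m'+1-\xi),\qquad\beta'=\mathbb EY\in[0,\beta].$$
Let $\theta'$ agree with $\theta$ for $j\le m'$ and equal $\beta'$ for $j>m'$. Then $\theta'$ is nonincreasing and $\theta'\le\theta$. Let $x_l'$ denote the iterates for $S_{\theta'}$, again starting from $0$. We have $x_l'\le x_l$, with equality in the first $m'$ coordinates. By (3.2),
$$x_{k+1}'(j)=x_{k+1}(j)\ge\mathbb E\,y(j-\xi)\ge\beta'\qquad(j\le m').$$

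The coordinate of $S_{\theta'}^ix_k'$ with index $m'+1$ is at most $\beta'$. It is also at most the corresponding coordinate of $S_\theta^ix_k$. Using (3.2) again, we obtain
$$\beta'-x_{k+1}'(m'+1)\ge h,\qquad\text{where }h=\mathbb E(\beta'-Y')_+.$$
We estimate $h$ in two ways. Since $Y'\le Y$, and $Y=\beta$ when $\xi\ge\mu$,
$$h\ge\mathbb E(\beta'-Y)_+=\mathbb E(Y-\beta')_+\ge\tfrac12(\beta-\beta').$$
Since $Y'\le\beta-4^{-k}$ when $\xi\le\mu$,
$$h\ge\tfrac12(\beta'-\beta+4^{-k}).$$
Adding these inequalities gives $h\ge4^{-k-1}$. As $x_{k+1}'$ is nonincreasing, the claim holds for $k+1$ with $\theta'$ and $\beta'$.

Finally, take $S=S_\theta$ and $q=\theta$ from the claim for $k=n$. Then $(Sx_n)(m_n+1)=\beta$, whereas $x_n(m_n+1)\le\beta-4^{-n}$. The bound on $R$ follows by rescaling. □

The second example is effective for every number of steps. It needs a lower bound on the weights of the last step only. The mapping agrees with a linear isometry along the early iterates, and its nonlinear part acts only near the end.

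**Theorem 3.2.** *Let $r\ge2$ and $p_1,\dots,p_n\in\Delta_r$. If $p_n(i)\ge a>0$ for $1\le i\le r$, then*
$$R(p_1,\dots,p_n)\ge\frac{a}{2000}\sqrt{\frac rn}.$$

*Proof.* Put $t_k=\mathbb EX_k$, $t=t_{n-1}$, and $\Lambda=16r\sqrt n$. Then $\operatorname{Var}X_k\le(\Lambda/32)^2$ for $k\le n$.

Let $G$ be the right translation by $1$ on $L^2(\mathbb R)$. Let $f=\Lambda^{-1/2}1_{[0,\Lambda]}$, and let $e$ be the right translate of $f$ by $t+\Lambda/2$. These are unit vectors, and $\langle G^if,e\rangle=g(i)$, where
$$g(s)=\left(1-|s-t-\Lambda/2|/\Lambda\right)_+.$$
The function $g$ is $(1/\Lambda)$-Lipschitz, has slope $1/\Lambda$ on $[t-\Lambda/2,t+\Lambda/2]$, and satisfies $g(t)=\frac12$.

The iterates of (1.2) for $G$ starting from $f$ are $y_k=\mathbb E\,G^{X_k}f$. Define
$$h_k(i)=\langle G^iy_k,e\rangle=\mathbb E\,g(X_k+i),\qquad\theta=h_{n-1}(0),\qquad\psi(x)=(\langle x,e\rangle-\theta)_+.$$
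Note that $\theta\ge\frac12-\frac1{32}$. We first show that, for $k\le n-1$ and $0\le i\le r$,
$$\psi(G^iy_k)\le\frac r\Lambda,\qquad\text{and}\qquad\psi(G^iy_k)=0\ \text{ if }t-t_k\ge2r. \tag{3.3}$$

If $t-t_k>\Lambda/4$, then $h_k(i)\le\frac14+\frac1{16}+\frac1{32}<\theta$, and (3.3) holds. Suppose that $t-t_k\le\Lambda/4$. By Chebyshev's inequality, the interval $[X_k,X_k+r]$ lies in $[t-\Lambda/2,t+\Lambda/2]$ with probability at least $63/64$. Therefore
$$\frac1{2\Lambda}\le h_k(i+1)-h_k(i)\le\frac1\Lambda\qquad(0\le i<r). \tag{3.4}$$
It follows that
$$h_{k+1}(0)=\mathbb E\,h_k(\xi_{k+1})\ge h_k(0)+\frac{t_{k+1}-t_k}{2\Lambda}.$$
The same estimate applies to all later indices up to $n-2$. Summing, we get $h_k(i)-\theta\le r/\Lambda-(t-t_k)/(2\Lambda)$. This proves (3.3).

Next, let $\kappa=1/(81r)$ and $S_0x=G(x-\kappa\psi(x)e)$. Since
$$(\psi(x)-\psi(x'))\langle x-x',e\rangle\ge|\psi(x)-\psi(x')|^2$$
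and $\kappa\le1$, we have
$$\|S_0x-S_0x'\|^2+\kappa|\psi(x)-\psi(x')|^2\le\|x-x'\|^2. \tag{3.5}$$
In particular, $\|S_0x-Gx'\|\le\|x-x'\|+\kappa\psi(x')$. Let $z_k$ be the iterates of (1.2) for $S_0$ starting from $f$. Then
$$\|S_0^iz_k-G^iy_k\|\le\|z_k-y_k\|+\kappa\sum_{l=0}^{i-1}\psi(G^ly_k).$$
Average this inequality with the weights $p_{k+1}$ and use (3.3). The distance $\|z_k-y_k\|$ does not increase while $t-t_k\ge2r$. In each remaining step, it increases by at most $\kappa r(t_{k+1}-t_k)/\Lambda$. Hence $\|z_{n-1}-y_{n-1}\|\le2\kappa r^2/\Lambda$, and
$$\|S_0^iz_{n-1}-G^iy_{n-1}\|\le\frac{3\kappa r^2}{\Lambda}=\frac r{27\Lambda}\qquad(0\le i\le r). \tag{3.6}$$

Put $c=\psi(z_n)$. By (3.4), the numbers $\psi(G^iy_{n-1})$ increase by at least $1/(2\Lambda)$ with each increment of $i$. Pairing $i$ with $r-1-i$ and using (3.6), we obtain
$$\sum_{i=0}^{r-1}|\psi(S_0^iz_{n-1})-c|\ge\frac{\lfloor r^2/4\rfloor}{2\Lambda}-\frac{r^2}{27\Lambda}\ge\frac{2r^2}{27\Lambda}, \tag{3.7}$$
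because $\lfloor r^2/4\rfloor\ge2r^2/9$ for $r\ge2$.

On $H=L^2(\mathbb R)\oplus\mathbb R$, define
$$S(x,s)=\left(S_0x,\ \sqrt\kappa\,|\psi(x)-c|\right).$$
By (3.5), $S$ is nonexpansive. It fixes $q=(0,\sqrt\kappa\,c)$, and $x_0=(f,\sqrt\kappa\,c)$ has distance one from $q$. The first component of $x_k$ is $z_k$, and its second component is nonnegative. The second component of $Sx_n$ is zero. By (3.7), the second component of $x_n$ is at least
$$a\sqrt\kappa\,\frac{2r^2}{27\Lambda}=\frac a{1944}\sqrt{\frac rn}.$$
This proves the theorem. □

To show that Theorem 3.1 has the right form, we use truncated binomial weights and halve the order of the binomial distribution after every second step. The schedule is analogous to the step sizes of Jain, Nagaraj, and Netrapalli [7] for stochastic gradient descent.

**Theorem 3.3.** *Let $r\ge15$, and let $J$ be the largest integer with $15\cdot2^{J/2}\le r$. Let $m\ge0$ and $0\le L\le J$ be integers, and put $n=m+2L+2$. There are $p_1,\dots,p_n\in\Delta_r$, requiring at most $(m+K)r$ evaluations in total, such that*
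$$R(p_1,\dots,p_n)\le\frac{K\,2^{-L/4}}{\sqrt{(m+1)r}}.$$

*Proof.* For $0\le j\le J$, put $\nu_j=2^{J-j}$ and $s_j=\lfloor(j+2)\sqrt{\nu_j}\rfloor$. Put $s_{J+1}=0$. Then $s_j\le3\cdot2^{J/2}\le r/5$ and $\sum_js_j\le Kr$.

Let $B_j$ be a binomial random variable with parameters $2\nu_j$ and $\frac12$, minus its mean $\nu_j$. Let $Z_j=B_j$ if $|B_j|\le s_j$, and let $Z_j=0$ otherwise. Hoeffding's inequality [6] states that $\mathbb P(|B_j|>s)\le2e^{-s^2/\nu_j}$ for $s>0$. Thus
$$\mathbb P(Z_j\ne B_j)\le2e^{-(j+2)^2}. \tag{3.8}$$
Put $c_j=s_j+2s_{j+1}$, and let $\pi_j$ be the law of $c_j+Z_j$. This law is symmetric and is supported in $[0,2s_j+2s_{j+1}]\subset[0,r]$.

The schedule consists of

1. $m$ steps with uniform weights on $\{0,\dots,r\}$;
2. one step with $\pi_0$, followed by two steps with each of $\pi_1,\dots,\pi_L$ in this order;
3. one step with uniform weights on $\{0,\dots,\ell\}$, where $\ell=\lfloor\sqrt{\nu_L}\rfloor$.

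Its cost is at most $(m+K)r$.

Let $\rho=10/\sqrt{m+1}$. Lemma 2.2 and induction on $k$ give
$$\|x_{m+k}-x_m\|\le k\rho,\qquad\|S^ix_{m+k}-x_m\|\le(k+1)\rho\quad(0\le i\le r). \tag{3.9}$$
For $0\le j\le L$, write
$$y_j=x_{m+2j},\qquad z_j=x_{m+2j+1}=T_{\pi_j}y_j,\qquad v_j=V_{\pi_j}(y_j).$$
By (2.1) and (3.9), $v_0\le\rho^2$.

Fix $j<L$, and put $\pi=\pi_{j+1}$, so that $y_{j+1}=T_\pi z_j$. Define $\varphi(i)=\|z_j-S^iy_j\|^2$ for $0\le i\le r$. Then
$$v_j=\mathbb E\,\varphi(c_j+Z_j),\qquad0\le\varphi\le4(2j+1)^2\rho^2.$$
Let $\xi,\xi'$ be independent with law $\pi$, and let $M=c_j+2c_{j+1}$. Then $0\le M-\xi-\xi'\le s_j+4s_{j+1}\le r$. Applying (2.1) twice, we get
$$\begin{aligned}
v_{j+1}&\le\mathbb E\|S^\xi y_{j+1}-S^My_j\|^2\le\mathbb E\|y_{j+1}-S^{M-\xi}y_j\|^2\\
&=\mathbb E\|S^{\xi'}z_j-S^{M-\xi}y_j\|^2-V_\pi(z_j)\\
&\le\mathbb E\,\varphi(M-\xi-\xi')-V_\pi(z_j).
\end{aligned}$$
By Lemma 2.1(a), $V_\pi(z_j)\ge v_{j+1}$.

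The sum of two independent copies of $-B_{j+1}$ has the law of $B_j$. By (3.8), the laws of $M-\xi-\xi'$ and $c_j+Z_j$ therefore have total variation distance at most $6e^{-(j+2)^2}$. We conclude that
$$2v_{j+1}\le v_j+24(2j+1)^2e^{-(j+2)^2}\rho^2.$$
Multiplying by $2^j$ and summing over $j$ yields $v_L\le K2^{-L}\rho^2$.

By Stirling's formula, $\pi_L(i)\ge1/(K\ell)$ for $|i-c_L|\le\ell$. Hence Lemma 2.1(b) gives $\|S^iz_L-z_L\|\le K\sqrt{v_L}$ for $i\le\ell$. Applying Lemma 2.1(c) to the last step, we obtain
$$\|x_n-Sx_n\|\le K\sqrt{v_L/\ell}\le K\rho\,2^{-L/4}2^{-J/4}.$$
Since $2^{J/2}>r/22$, the theorem follows. □

**Theorem 3.4.** *The inequalities* (1.3) *hold for all positive integers $n$ and $r$. In particular, $R(n,r)$ has order $r^{-1}n^{-1/2}$ whenever $n\ge8\log_2r$.*

*Proof.* Theorem 3.1 and Lemma 2.3 give $R(n,r)\ge4^{-n}/\sqrt{2nr}$ and $R(n,r)\ge1/(2r\sqrt n)$. Averaging these bounds proves the left inequality.

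If $n<4$ or $r<15$, the right inequality follows from Lemma 2.2. Otherwise, apply Theorem 3.3 with $m=\lfloor n/2\rfloor$ and $L=\min\{J,\lfloor n/4\rfloor-1\}$. This uses at most $n$ steps, and any remaining steps put all their weight on $S^0$. It remains to note that $m+1\ge n/2$ and $2^{-L/4}\le K(2^{-n/16}+r^{-1/2})$. □

## 4. Applications

### 4.1. Weights bounded away from zero

We return to the hypothesis of Theorem 1.1. With comparable weights, the powers give no improvement in order over $nr$ steps of Mann's method.

**Theorem 4.1.** *Let $r\ge2$ and $0<\gamma\le1$. The infimum of $R(p_1,\dots,p_n)$ over all $p_k\in\Delta_r$ with every weight at least $\gamma/(r+1)$ lies between*
$$\frac{\gamma}{3000\sqrt{nr}}\qquad\text{and}\qquad\frac{30}{\sqrt{nr}}.$$

*Proof.* Combine Theorem 3.2 and Lemma 2.2. □

For a fixed degree, every sequence of weights bounded away from zero has the same order in $n$, with no assumption on its variation. This covers (1.1) when $T=I$ and $U$ is the metric projection onto $C$. The proof compares successive tail averages, an idea taken from Shamir and Zhang [15].

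**Theorem 4.2.** *Let $p_k\in\Delta_r$ satisfy $p_k(i)\ge a>0$ for all $k$ and $0\le i\le r$. There is a constant $K_{a,r}$, depending only on $a$ and $r$, such that*
$$\frac1{2r\sqrt n}\le R(p_1,\dots,p_n)\le\frac{K_{a,r}}{\sqrt n}\qquad\text{for all }n\ge1.$$

*Proof.* The lower bound is Lemma 2.3. For the upper bound, fix $n$ and add one step with $p_{n+1}=p_n$. Put
$$v_k=V_{p_k}(x_{k-1}),\quad\sigma_k^2=\operatorname{Var}\xi_k\in[a^2,r^2],\quad W_k=\sum_{l=k+1}^{n+1}v_l,\quad\Sigma_k=\sum_{l=k+1}^{n+1}\sigma_l^2.$$
By (2.2), $W_0\le1$. Also, $W_n=v_{n+1}\ge a^2\|x_n-Sx_n\|^2$.

Fix $1\le k\le n$, and let $\lambda=r+r/a$. The contraction $w\mapsto(x_k+\lambda Sw)/(1+\lambda)$ has a fixed point $w\in C$. With $g=w-Sw$, we have $x_k=w+\lambda g$. We show that
$$\sigma_k^2\|g\|^2\le v_k,\qquad\sqrt{W_k}\le\left(\sqrt{\Sigma_k}+\lambda+1\right)\|g\|. \tag{4.1}$$

For the first inequality, put $\tau=\mathbb E\xi_k$ and, for $0\le i\le r$,
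$$u_i=S^ix_{k-1}-x_k+(i-\tau)g,\qquad\lambda_i=\lambda+\tau-i\ge r/a.$$
Nonexpansiveness at the points $S^ix_{k-1}$ and $w$ says that $\|u_{i+1}+\lambda_ig\|\le\|u_i+\lambda_ig\|$ for $i<r$. Hence
$$2\langle u_{i+1}-u_i,g\rangle\le\frac ar\|u_i\|^2.$$
The numbers $\kappa_i=\mathbb E[(\xi_k-\tau)1_{\{\xi_k>i\}}]$ lie in $[0,r]$. Expanding $v_k=\mathbb E\|u_{\xi_k}-(\xi_k-\tau)g\|^2$ and summing by parts gives
$$v_k=\sigma_k^2\|g\|^2+\sum_{i=0}^rp_k(i)\|u_i\|^2-2\sum_{i=0}^{r-1}\kappa_i\langle u_{i+1}-u_i,g\rangle\ge\sigma_k^2\|g\|^2.$$

For the second inequality, define
$$\phi_i(y)=\|y-S^iw\|\quad(i\ge0),\qquad\phi_i(y)=\|y-w\|+|i|\,\|g\|\quad(i<0).$$
For every integer $i$, we have $\phi_i(Sy)\le\phi_{i-1}(y)$, and the function $\phi_i^2-\|\cdot\|^2$ is convex. Thus
$$\phi_i(x_l)^2\le\mathbb E\,\phi_{i-\xi_l}(x_{l-1})^2-v_l.$$
Let $X=\xi_{k+1}+\dots+\xi_{n+1}$, and let $M$ be an integer nearest to $\mathbb EX$. Iterating the last inequality gives $W_k\le\mathbb E\,\phi_{M-X}(x_k)^2$. Since $\phi_i(x_k)\le(\lambda+|i|)\|g\|$, Minkowski's inequality completes the proof of (4.1).

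From (4.1),
$$W_{k-1}=W_k+v_k\ge W_k\left(1+\frac{\sigma_k^2}{(\sqrt{\Sigma_k}+\lambda+1)^2}\right).$$
Compare this factor with $\Sigma_{k-1}/\Sigma_k=1+\sigma_k^2/\Sigma_k$. As $\log(1+s)$ is $1$-Lipschitz for $s\ge0$, we obtain
$$\frac{W_k}{\Sigma_k}\le\frac{W_{k-1}}{\Sigma_{k-1}}\exp\left(2(\lambda+1)r^2\Sigma_k^{-3/2}\right).$$
Since $\Sigma_k\ge a^2(n+1-k)$, the product of these exponentials is bounded in terms of $a$ and $r$. The result now follows from $W_0/\Sigma_0\le1/(a^2n)$ and $\Sigma_n\le r^2$. □

### 4.2. A fixed number of evaluations

Finally, we drop the bound on the degree and count only evaluations of $S$. By Lemma 2.3, prescribed weights using at most $N$ evaluations cannot guarantee a residual below $1/(2N)$. The next theorem gives the number of steps needed to reach this order.

**Theorem 4.3.** *Let $N$ be a positive integer.*

(a) *There are prescribed weights using at most $N$ evaluations and $n\le4\log_2N+2$ steps such that $R(p_1,\dots,p_n)\le K/N$.*

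(b) *Let $\gamma>1/2$ and $B>0$. If prescribed weights use at most $N$ evaluations and satisfy $R(p_1,\dots,p_n)\le BN^{-\gamma}$, then*
$$n\ge\left(\gamma-\tfrac12\right)\log_4N-\log_4(\sqrt2B).$$

*Proof.* Let $K_0\ge1$ be a constant for the cost estimate in Theorem 3.3. If $N\ge15K_0$, apply that theorem with $r=\lfloor N/K_0\rfloor$, $m=0$, and $L=J$. Then $n=2J+2\le4\log_2N+2$, and the residual is at most $K/r$. For smaller $N$, one Mann step suffices after enlarging $K$. This proves (a).

For (b), Theorem 3.1 gives $4^{-n}/\sqrt{2N}\le BN^{-\gamma}$. □

By (2.2), the method in (a) never increases the distance to any fixed point. It attains the order of Halpern's method while forming only $O(\log N)$ convex combinations, and (b) shows that this number has the least possible order.
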